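# Which Sensing Schedules Allow Koopman Operator Learning? Exact Criteria for Ergodic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when temporally fragmented observations of one trajectory suffice to learn the Koopman operator of every ergodic system. The sensing schedule is deterministic and may contain arbitrary gaps. If the agents retain only lifted data, consistent learning is possible exactly when the times of the recorded snapshot pairs satisfy a Fourier condition. A reweighted distributed least-squares method then converges almost surely, and some schedules force it to use negative weights. If the agents retain noise-free states, the dynamics can be identified within every countable model library exactly when all translates of the schedule are sets of recurrence. No consecutive snapshots are needed. The same recurrence condition, imposed on the snapshot pairs, allows learning of all continuous systems without a library, and it is necessary when the idle times between sensing windows tend to infinity. These levels of learnability are shown to be distinct.

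## 1. Introduction

The Koopman operator describes nonlinear dynamics through a linear action on observables (Koopman, 1931). Extended dynamic mode decomposition (EDMD) approximates it by regression on lifted snapshot pairs (Williams et al., 2015). Along an uninterrupted ergodic trajectory, EDMD converges to the Galerkin projection of the operator (Arbabi and Mezić, 2017; Korda and Mezić, 2018). Recent work gives finite-sample guarantees under uniform ergodicity (Kachaiev et al., 2026), accelerates convergence by tapered averaging (Bou-Sakr-El-Tayar et al., 2025), and identifies classes of systems whose spectra cannot be learned (Colbrook et al., 2024).

Satellites and aerial vehicles rarely record an uninterrupted trajectory. Azarbahram et al. (2025) therefore consider agents that observe a shared system in turn, on a schedule imposed by their resources. They prove that a proportional-integral (PI) consensus law recovers the least-squares fit of the pooled snapshot pairs. In their experiment, the sensing windows jointly cover the horizon. Once there are times at which nobody observes, a prior question arises: *for which schedules do the fragments determine the Koopman operator at all?*

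Existing results address parts of this question. Aliasing and the benefits of irregular sampling have been studied for particular Koopman estimators (Cho and Sowers, 2026). Ergodic theory describes when a prescribed sequence of nonnegative weights yields the correct mean (Blum and Eisenberg, 1974; Boshernitzan et al., 2005), and it distinguishes several notions of recurrence (Kamae and Mendès France, 1978; Bourgain, 1987; Griesmer, 2019). To our knowledge, no necessary and sufficient condition on the schedule has been given that accounts for all learning algorithms.

The contributions are the following.

- We characterize the schedules from which the Koopman matrix of every ergodic system can be learned using lifted data. Whenever any algorithm succeeds, so does the PI law applied to suitably reweighted data (Theorem 1).
- We construct a learner for all continuous ergodic systems from noise-free states, under a weaker condition. When the idle times tend to infinity, no learner exists if that condition fails (Theorem 2).
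- We characterize the schedules that identify an ergodic system within every countable model library from noise-free states. For injective models, we also determine the worst-case probability of a misleading fit up to a factor of four (Theorem 3).
- We prove that these criteria are distinct, and that negative weights can be indispensable in weighted EDMD (Theorem 4 and Section 4).

Section 2 formulates the problems, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

**Notations.** We write $\mathbb N=\{0,1,\dots\}$ and identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $(-\pi,\pi]$. Intervals of times are integer intervals. The upper density of $E\subseteq\mathbb N$ is $\limsup_N|E\cap[0,N)|/N$, and $E-E$ is its set of differences. A finite complex Borel measure $\nu$ on $\mathbb T$ has total variation norm $\|\nu\|$ and transform $\hat\nu(t)=\int e^{\mathrm it\theta}d\nu$. We put $D_N(\theta)=N^{-1}\sum_{t=0}^{N-1}e^{\mathrm it\theta}$. Dominated convergence gives

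$$
\nu(\{0\})=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\hat\nu(t).\tag{1}
$$

## 2. Preliminaries and Problem Statement

Let $\mathcal M=[0,1]^q$ with $q\ge1$. A *system* consists of a Borel map $f:\mathcal M\to\mathcal M$ and an ergodic invariant probability measure $\mu$. Its trajectory is

$$
x_{t+1}=f(x_t),\qquad x_0\sim\mu,
$$

and its Koopman operator is $\psi\mapsto\psi\circ f$ on $L^2(\mu)$. A *dictionary* is a bounded Borel map $\Psi:\mathcal M\to\mathbb R^n$. Define

$$
G=\int\Psi\Psi^\top d\mu,\qquad C=\int(\Psi\circ f)\Psi^\top d\mu,\qquad K^*=CG^{-1}.
$$

Whenever $K^*$ is the target, $G$ is assumed invertible. By Birkhoff's theorem, $K^*$ is the almost sure limit of EDMD on the complete trajectory.

A *schedule* is an infinite deterministic set $O\subseteq\mathbb N$ with $0\in O$. It lists the times at which some agent observes. Its *pair set* is

$$
S=\{t:\ t\in O,\ t+1\in O\}.
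$$

The maximal intervals of $O$ are the *windows*. Each window belongs to one of $p$ agents, which communicate over a connected undirected graph. The maximal intervals of $\mathbb N\setminus O$ are the *gaps*. The schedule has *growing idle times* if, for every $L$, only finitely many gaps have length at most $L$.

A *learner* is a sequence of Borel functions of the data collected up to time $T$. It knows the schedule, and it may pool the data of all agents. We ask for which schedules the following problems are solvable.

**Problem 1 (lifted data).** From $(\Psi(x_t))_{t\in O,\,t\le T}$, produce estimates converging in probability to $K^*$ for every system and every dictionary.

**Problem 2 (states, no model).** Given any continuous dictionary, produce from $(x_t)_{t\in O,\,t\le T}$ estimates converging in probability to $K^*$ for every system with continuous $f$.

**Problem 3 (states, model library).** Given any countable family $\mathcal F$ of Borel maps, select a member from $(x_t)_{t\in O,\,t\le T}$. For every system with $f\in\mathcal F$, the selection must almost surely settle on a map equal to $f$ $\mu$-almost everywhere.

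A solution of Problem 3 reproduces the whole trajectory from $x_0$. It therefore determines $\mu$ and the Koopman operator.

The answers involve two properties of a set of times.

**Definition.** A set $\Lambda\subseteq\mathbb N$ is

- *averaging* if every finite complex measure $\nu$ with $\hat\nu=0$ on $\Lambda$ satisfies $\nu(\{0\})=0$;
- *sweeping* if it meets $j+E-E$ for every $j\in\mathbb Z$ and every $E\subseteq\mathbb N$ of positive upper density.

The first property is a complex-measure counterpart of the van der Corput property (Kamae and Mendès France, 1978). The second says that every translate of $\Lambda$ is a set of recurrence (see Griesmer, 2019). Both pass to supersets, and averaging sets are sweeping by Lemma 1 in the Appendix.

We also use Motzkin's density of sets with missing differences (Cantor and Gordon, 1973). Let $\delta(\Lambda,j)$ be the supremum of the upper densities of sets $E\subseteq\mathbb N$ with $\Lambda\cap(j+E-E)=\emptyset$. Thus $\Lambda$ is sweeping exactly when $\delta(\Lambda,j)=0$ for all $j$.

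## 3. Main Results

For real weights $w^T_t$ supported on $S\cap[0,T)$, define the reweighted EDMD estimate

$$
\hat K_T=\Big(\sum_tw^T_t\,\Psi(x_{t+1})\Psi(x_t)^\top\Big)\Big(\sum_tw^T_t\,\Psi(x_t)\Psi(x_t)^\top\Big)^{\dagger},\tag{2}
$$

where $\dagger$ denotes the pseudoinverse. It can be computed over the network. Indeed, by Theorem 1 of Azarbahram et al. (2025), their PI law with positive gains and a sufficiently small step size drives all agents exponentially fast to a common minimizer of $\sum_i\|Y_i-KX_i\|_F^2$. For $X_i=I_n$, this minimizer is the average of the $Y_i$.

**Algorithm 1 (reweighted distributed Koopman learning).**

1. Agent $i$ forms the parts $C_i$ and $G_i$ of the two sums in (2) that come from its own windows.
2. The agents run the PI law with $(X_i,Y_i)=(I_n,C_i)$ and with $(X_i,Y_i)=(I_n,G_i)$.
3. From the limits $\bar C$ and $\bar G$, each agent obtains $\hat K_T=\bar C\bar G^\dagger$.

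The first theorem shows that this algorithm succeeds on every schedule on which success from lifted data is possible.

**Theorem 1.** *For every schedule, the following are equivalent.*

1. *Problem 1 is solvable.*
2. *There are real weights, depending only on the schedule, for which (2) converges almost surely to $K^*$ for every system and dictionary.*
3. *The pair set $S$ is averaging.*

*If these conditions fail, learning is impossible even for one known continuous map and one known continuous scalar observable, with only $\mu$ unknown.*

Access to the states permits a different strategy. An unobserved transition can be inferred from recorded transitions that start nearby, as in the method of analogues of Lorenz (1969).

**Theorem 2.** *If $S$ is sweeping, then Problem 2 is solvable, with almost sure convergence. If the schedule has growing idle times and $S$ is not sweeping, then Problem 2 is not solvable.*

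With a model library, snapshot pairs cease to matter and the criterion applies to $O$ itself.

**Theorem 3.** *For every schedule, Problem 3 is solvable if and only if $O$ is sweeping. If $O$ is not sweeping, identification fails for a library of two continuous maps, and Problem 2 is not solvable either.*

*Moreover, for every finite $F\subset\mathbb N$ containing $0$ and every $j\in\mathbb N$,*

$$
\delta(F,j)\ \le\ \sup\ \mathbb P\big(g^t(x_0)=x_t\ \text{for all }t\in F,\ \ g^j(x_0)\ne x_j\big)\ \le\ 4\,\delta(F,j),\tag{3}
$$

*where the supremum is over all systems and all injective Borel maps $g:\mathcal M\to\mathcal M$.*

The last theorem separates the criteria of Theorems 1 and 2. It also explains why Theorem 1 must allow weights of both signs.

**Theorem 4.** *There are schedules $O_1$ and $O_2$, with growing idle times and at most two snapshots per window, such that:*

1. *on $O_1$, Problem 2 is solvable and Problem 1 is not;*
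2. *on $O_2$, Problem 1 is solvable, but (2) does not solve it for any nonnegative weights that depend only on the schedule.*

The second statement shows that the classical theory of nonnegative ergodic weights does not locate the boundary of learnability.

## 4. Illustrative Examples

Table 1 collects the resulting classification.

| Schedule | Problem 3 | Problem 2 | Problem 1 | Problem 1 by nonnegative weights |
|---|---|---|---|---|
| Periodic with a gap, or windows $[k^2,k^2+m]$ with $m$ fixed | no | no | no | no |
| Single snapshots at $\lfloor k^{5/2}\rfloor$ | yes | no | no | no |
| $O_1$ | yes | yes | no | no |
| $O_2$ | yes | yes | yes | no |
| Snapshot pairs at $\lfloor k^{5/2}\rfloor$, or windows of unbounded length | yes | yes | yes | yes |

*Table 1: Solvability of the learning problems.*

A schedule that misses a residue class modulo $P$ is not sweeping, as $E=P\mathbb N$ shows. This covers periodic patrols with a gap. It also covers the windows $[k^2,k^2+m]$: take distinct odd primes $r_0,\dots,r_m$ and an integer $j$ such that $j-i$ is a quadratic nonresidue modulo $r_i$ for each $i$.

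For the last row, suppose that probability weights on a set $\Lambda$ satisfy $\sum_tw^T_te^{\mathrm it\theta}\to0$ for every $\theta\ne0$. Dominated convergence shows that $\Lambda$ is averaging. If $\Lambda\subseteq S$, the spectral theorem shows that (2) converges in probability. Uniform weights on longer and longer intervals have this property. So do uniform weights on initial segments of $\lfloor k^{5/2}\rfloor$ (Boshernitzan et al., 2005).

In the second row, $O$ is therefore sweeping while $S$ is finite. Isolated snapshots with diverging spacing thus identify the dynamics within any countable library, although no learner handles all continuous maps. Comparing the first and last rows also shows that the duty cycle does not decide learnability.

**Remark 1 (reweighting matters for simple schedules).** Observe all times congruent to $0$ or $1$ modulo $3$, and add snapshot pairs at $\lfloor k^{5/2}\rfloor$. Let a scalar observable run through the cycle $1,1,1,-1,-1,-1$, so that $K^*=1/3$. The pair set differs from $3\mathbb N$ by a set of density zero. Hence ordinary pooled least squares converges to $1$ or $-1$, depending on the initial phase. Algorithm 1, with the weights of Theorem 1, converges to $1/3$.

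**Remark 2 (scope).** Theorems 1 and 3 give exact criteria for all schedules. For Problem 2 without growing idle times, we prove only that sweeping of $S$ is sufficient and sweeping of $O$ is necessary. The state-based results assume exact measurements. The impossibility statements concern learners required to work for the whole stated class, and prior knowledge such as a mixing assumption can enlarge the set of usable schedules.

## 5. Conclusion

Whether the Koopman operators of all ergodic systems can be learned from sequential observations depends on the arithmetic of the sensing schedule. For lifted data, the pair set must be averaging, and a reweighted consensus method then suffices. For identification from exact states within countable libraries, the observation times must be sweeping. For continuous maps without a library and with growing idle times, the pair set must be sweeping. Exact criteria for Problem 2 with recurring short gaps, and for noisy state measurements, remain open.

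## Appendix

We use three standard facts.

First, a stationary process on $\mathbb N$ extends to $\mathbb Z$, and the extension preserves ergodicity.

Second, a countable product of finite sets embeds homeomorphically in $\mathcal M$. By Tietze's theorem, its continuous self-maps and observables extend continuously to $\mathcal M$. Counterexamples may therefore be built on sequence spaces.

Third, suppose a learner is consistent for almost every ergodic component of an invariant measure. By dominated convergence, it then converges in probability under that measure to the matrix $K^*$ of the component, that is, to the limit of EDMD on the complete trajectory. Counterexamples may therefore be stationary rather than ergodic.

The following lemma is a form of the correspondence principle of Furstenberg (1981); compare Griesmer (2019, Lemmas 3.3 and 8.1).

**Lemma 1.** *Let $\Lambda\subseteq\mathbb N$ and $j\in\mathbb Z$.*

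*(a) Every stationary binary process $(a_t)_{t\in\mathbb Z}$ satisfies*
$$\mathbb P(a_j=1,\ a=0\text{ on }\Lambda)\le\delta(\Lambda,j).$$
*In particular, if $\Lambda$ is sweeping, then almost surely $a=0$ on $\Lambda$ implies $a=0$ on $\mathbb Z$.*

*(b) We have $\delta(\Lambda\cap[0,m),j)\downarrow\delta(\Lambda,j)$ as $m\to\infty$. There is an ergodic stationary binary process $\omega$ with $\mathbb P(\omega_0=1)=\delta(\Lambda,j)$ such that, almost surely, $\omega_j=1$ implies $\omega=0$ on $\Lambda$.*

*(c) Adding or removing finitely many points does not affect whether a set is sweeping.*

*(d) Every averaging set is sweeping.*

*Proof.* (a) Let $E=\{k\in\mathbb N:a_{k+j}=1,\ a=0\text{ on }k+\Lambda\}$. If $t=j+k'-k\in\Lambda$ with $k,k'\in E$, then $0=a_{k+t}=a_{k'+j}=1$, which is impossible. So $E$ has upper density at most $\delta(\Lambda,j)$. By Birkhoff's theorem, its expected density is the probability in question.

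(b) Let $\delta^*\ge\delta(\Lambda,j)$ be the limit. Choose $E_m$ of upper density greater than $\delta^*-1/m$ such that $j+E_m-E_m$ misses $\Lambda\cap[0,m)$. Average the point masses at the shifts of the indicator of $E_m$ along intervals realizing its upper density, and take a weak limit point. Then take a weak limit point in $m$.

The resulting stationary law has $\mathbb P(\omega_0=1)\ge\delta^*$ and $\omega_j\omega_t=0$ for all $t\in\Lambda$. Some ergodic component has the same two properties. For that component, (a) gives $\delta^*\le\mathbb P(\omega_0=1)\le\delta(\Lambda,j)$.

(c) Suppose $\delta(\Lambda,j)>0$ and $F$ is finite. Multiply the process from (b) by independent fair bits. The product is almost surely not identically zero, and it vanishes on $\Lambda\cup F$ with positive probability. By (a), $\Lambda\cup F$ is not sweeping.

(d) For the process in (b), Herglotz's theorem shows that $t\mapsto\mathbb E[\omega_t\omega_j]$ is the transform of a complex measure. This transform vanishes on $\Lambda$. By (1) and ergodicity, the measure has mass $\delta(\Lambda,j)^2$ at $0$. ∎

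### Proof of Theorem 1

Clearly statement 2 implies statement 1.

**Statement 3 implies statement 2.** The argument combines the peak-function duality of Bishop (1962) with a square-function comparison of the kind used by Bourgain (1988).

We first show that for every $0<\varepsilon<1$ there is a finite sum $W(\theta)=\sum_{t\in S}w_te^{\mathrm it\theta}$ with real coefficients such that

$$
W(0)=1,\qquad |W|\le2,\qquad |W(\theta)|\le\varepsilon\ \text{ for }|\theta|\ge\varepsilon.\tag{4}
$$

Take an even continuous $m:\mathbb T\to[\varepsilon,2]$ with $m(0)=2$ and $m(\theta)=\varepsilon$ for $|\theta|\ge\varepsilon$. Suppose no sum with complex coefficients has $W(0)=1$ and $|W|\le m$. Then $|W(0)|\le\max|W|/m$ on the span of $\{e^{\mathrm it\theta}:t\in S\}$.

The Hahn–Banach and Riesz theorems give a measure $\lambda$ with $\hat\lambda=1$ on $S$ and $\int m\,d|\lambda|\le1$. Hence $|\lambda(\{0\})|\le1/2$. The unit mass at $0$ minus $\lambda$ then contradicts the averaging property. So a complex solution exists. Replacing it by $(W(\theta)+\overline{W(-\theta)})/2$ makes its coefficients real and proves (4).

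Set $\varepsilon_1=1/2$. Given $\varepsilon_k\le2^{-k}$, choose $W_k$ as in (4), with coefficients $w_{k,t}$. Choose $N_k\ge k$ such that $|D_{N_k}|\le2^{-k}$ for $|\theta|\ge\varepsilon_k$. Then choose $0<\varepsilon_{k+1}\le\varepsilon_k/2$ such that $|W_k-D_{N_k}|\le2^{-k}$ for $|\theta|\le\varepsilon_{k+1}$.

Each $\theta$ satisfies $\varepsilon_{k+1}<|\theta|<\varepsilon_k$ for at most one $k$. Therefore

$$
\sum_k|W_k(\theta)-D_{N_k}(\theta)|^2\le9+\sum_{k\ge1}4^{1-k}<11 .
$$

For any bounded Borel function $\varphi$, the spectral theorem gives

$$
\mathbb E\sum_k\Big|\sum_tw_{k,t}\varphi(x_t)-\frac1{N_k}\sum_{t=0}^{N_k-1}\varphi(x_t)\Big|^2\le11\int|\varphi|^2d\mu .
$$

The differences thus tend to zero almost surely. By Birkhoff's theorem, $\sum_tw_{k,t}\varphi(x_t)\to\int\varphi\,d\mu$ almost surely.

At time $T$, use the largest $k\le T$ whose weights are supported in $[0,T)$, and zero weights if there is none. Applying the convergence to the entries of $\Psi\Psi^\top$ and $(\Psi\circ f)\Psi^\top$ proves statement 2.

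**Statement 1 implies statement 3.** Suppose $\hat\nu=0$ on $S$ and $\nu(\{0\})\ne0$. Multiply $\nu$ by a constant so that $\nu(\{0\})>0$, replace $\nu(A)$ by $(\nu(A)+\overline{\nu(-A)})/2$, and normalize. Then $\hat\nu$ is real and $|\nu|$ is a symmetric probability measure.

Let $(\gamma_t)$ be a centered stationary real Gaussian sequence with spectral measure $|\nu|$. For finitely many real $b_t$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum b_t\hat\nu(t)\Big|^2\le\int\Big|\sum b_te^{\mathrm it\theta}\Big|^2d|\nu|=\mathbb E\Big(\sum b_t\gamma_t\Big)^2 .
$$

Hence the closed linear span of the $\gamma_t$ contains a centered variable $\ell$ with $\mathbb E[\ell\gamma_t]=\hat\nu(t)$ for all $t$. By joint Gaussianity, $\ell$ is independent of $(\gamma_t)_{t\in S}$. Put $u_t=\operatorname{sign}\gamma_t$. Since $\mathbb E[\ell\mid\gamma_t]=\hat\nu(t)\gamma_t$, we have $\mathbb E[\ell u_t]=\sqrt{2/\pi}\,\hat\nu(t)$.

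Take fair signs $\xi_t$ and fair bits $\zeta_t$, all independent of each other and of $\gamma$. Define the stationary process

$$
z_t=\begin{cases}\xi_t,&\zeta_t=0,\\ \xi_{t-1}u_{t-1},&\zeta_t=1.\end{cases}
$$

Given $\gamma$, the pairs $(\xi_t,\xi_tu_t)$ are independent, and each member of a pair is a fair sign. The first member can enter only $z_t$, and the second only $z_{t+1}$. For $t\notin S$, at most one of these two values is observed. Thus the conditional law of $(z_t)_{t\in O}$ given $\gamma$ depends only on $(\gamma_t)_{t\in S}$. It follows that $\ell$ is independent of all the data.

Regard $z_t$ as the first coordinate along a trajectory of the shift on $\{-1,1\}^{\mathbb N}$. On every ergodic component, $G=1$ and $K^*=\lim_NN^{-1}\sum_{t=0}^{N-1}z_tz_{t+1}$ almost surely. Since $\mathbb E[z_tz_{t+1}\mid\gamma]=u_t/4$, equation (1) yields

$$
\mathbb E[\ell K^*]=\frac{\nu(\{0\})}{\sqrt{8\pi}}>0.
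$$

A consistent learner would make $K^*$ a limit in probability of functions of the data. Then $K^*$ would be independent of $\ell$, a contradiction. The map and the observable are fixed in this construction, which proves the final assertion. ∎

### Proof of Theorem 2

**Sufficiency.** Partition $\mathcal M$ into $n_k<\infty$ Borel cells of diameter at most $1/k$. By Lemma 1(b), there are increasing times $T_k$ with

$$
n_k^2\sum_{j=0}^k\delta\big(S\cap[0,T_k),j\big)\le2^{-k}.
$$

Form a directed graph on the cells, with an edge from the cell of $x_t$ to the cell of $x_{t+1}$ for every $t\in S\cap[0,T_k)$. Let $R_{k,j}$ be the union of the cells reachable from the cell of $x_0$ in exactly $j$ steps.

Apply Lemma 1(a) to the indicator of each possible transition between two cells. With probability at least $1-2^{-k}$, all the true transitions at times $0,\dots,k$ are edges. By the Borel–Cantelli lemma, almost surely for all large $k$,

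$$
x_j\in R_{k,j}\qquad(0\le j\le k).\tag{5}
$$

Let $\varpi$ be a modulus of continuity of $f$, and put $\epsilon_{k,j}=\sup_{y\in R_{k,j}}\|y-x_j\|$. Every edge comes from a true transition, so

$$
\epsilon_{k,0}\le1/k,\qquad \epsilon_{k,j+1}\le\varpi(\epsilon_{k,j})+1/k.
$$

Hence $\epsilon_{k,j}\to0$ for each fixed $j$.

The learner does not need to know $\varpi$. It takes the largest $m_k\in[1,k]$ for which $R_{k,0},\dots,R_{k,m_k}$ are nonempty and have diameter at most $1/m_k$, and it outputs zero if there is none. It then picks $\hat x_j\in R_{k,j}$ by a fixed rule.

Almost surely $m_k\to\infty$, and (5) gives $\max_{j\le m_k}\|\hat x_j-x_j\|\le1/m_k$ for large $k$. By uniform continuity of $\Psi$ and Birkhoff's theorem, EDMD on $\hat x_0,\dots,\hat x_{m_k}$ converges almost surely to $K^*$. At time $T$, use the largest $k$ with $T_k\le T$.

**Necessity.** Exact states on the two sides of a gap are related by an iterate of $f$, so they carry information about the unobserved transitions. We construct a family of maps for which all these relations together leave one entry of $K^*$ undetermined.

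*Step 1: a hidden time in each long gap.* Since $S$ is not sweeping, Lemma 1(b) gives an ergodic binary process $\omega$ of positive mean for which $B=\{\omega=0\text{ on }S\}$ has positive probability. By the mean ergodic theorem and stationarity, there are $R\ge1$ and $\eta>0$ such that every interval of $R$ integers contains a time $u$ with

$$
\mathbb P(B\cap\{\omega_u=1\})\ge\eta.\tag{6}
$$

Choose $T_0\in O$ after which all gaps have length at least $R$. Give the learner all states up to time $T_0$, which can only help it. The pair set becomes $S'=S\cup[0,T_0)$.

List the remaining gaps as the open intervals $(e_k,e_k+d_k)$, whose endpoints are observed. Then $d_k\ge R+1$ and $d_k\to\infty$. Choose $u_k\in[e_k,e_k+R)$ satisfying (6).

*Step 2: stationary labels.* By Lemma 1(b,c), there is an ergodic binary process $c_0$ with mean $\beta>0$ that vanishes on $S'$ with positive probability. For $h\ge1$, define the finite set

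$$
V_h=[0,T_0)\ \cup\bigcup_{k:\,d_k\le h+R}[e_k,e_k+R).
$$

Let $c_h(t)$ consist of the values at time $t$ of many independent copies of $\omega$, together with an independent label drawn afresh at each time from a large finite set. This is a stationary process with a finite alphabet $A_h$. With enough copies and labels, the following hold with probability at least $1-2^{-h-1}$:

- (i) the values $c_h(t)$, $t\in V_h$, are pairwise distinct;
- (ii) if $d_k\le h+R$, then $c_h(u_k)\ne c_h(t)$ for every $t\in S$.

Indeed, (ii) holds for a given $k$ as soon as one copy of $\omega$ realizes the event in (6) at $u_k$, and only finitely many $k$ are involved.

Take $c_0,c_1,\dots$ independent. Let $\mathcal G$ be the event that $c_0=0$ on $S'$ and that (i) and (ii) hold for all $h\ge1$. Then $\mathbb P(\mathcal G)>0$.

*Step 3: the maps.* The state at time $t$ consists of all labels $(c_h(t+s))_{h,s\ge0}$ and a sequence of bits $(y_t^h)_{h\ge0}$. For any family $\kappa$ of functions $\kappa_h:A_h\to\mathbb Z_2$, with $A_0=\{0,1\}$, let $f_\kappa$ shift the labels and update the bits by

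$$
y_{t+1}^h=y_t^{h+1}+\kappa_h(c_h(t))\pmod2 .
$$

This map is continuous. If the bits of $y_0$ are fair, mutually independent and independent of the labels, the trajectory is stationary.

Use the dictionary $\Psi=((-1)^{y^0},(-1)^{y^1})^\top$. Given the labels and $\kappa$, the bits $y_t^0+y_t^1$ differ from $y_0^t+y_0^{t+1}$ by constants, so they are independent and fair. Hence almost every ergodic component has $G=I_2$ and

$$
K^*_{12}=(1-\beta)(-1)^{\kappa_0(0)}+\beta(-1)^{\kappa_0(1)}.\tag{7}
$$

Given the labels and $y_0$, the observed states are determined by the following linear forms in $\kappa$:

$$
\kappa_i(c_i(t))\qquad(t\in S',\ i\ge0),\tag{8}
$$

$$
L_{k,i}(\kappa)=\sum_{t=e_k}^{e_k+d_k-1}\kappa_{h(t)}\big(c_{h(t)}(t)\big),\qquad h(t)=i+e_k+d_k-1-t\quad(i\ge0).\tag{9}
$$

Here (8) accounts for the recorded pairs. The forms (9) account for the gaps, because $y^i_{e_k+d_k}=y^{i+d_k}_{e_k}+L_{k,i}(\kappa)$.

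*Step 4: an invisible change of the map.* Fix labels in $\mathcal G$. Regard $\kappa_h(a)$ as an unknown of *level* $h$. Call the unknown in the term $t=u_k$ of $L_{k,i}$ its *pivot*. Every pivot has level at least one, since $u_k\le e_k+d_k-2$.

For $e_k\le t\le u_k$ we have $d_k\le h(t)+R$, and hence $t\in V_{h(t)}$. Properties (i) and (ii) therefore give three facts:

- different forms $L_{k,i}$ have different pivots;
- no pivot occurs in (8);
- no term of $L_{k,i}$ with $t<u_k$ is a pivot of any form.

The terms with $t>u_k$ have lower level than the pivot of $L_{k,i}$.

Define $\kappa^\circ$ by setting $\kappa^\circ_0(1)=1$ and setting every other non-pivot to zero. By induction on the level, choose each pivot so that its own form vanishes. The forms (8) vanish as well, since $c_0=0$ on $S'$. Consequently, $\kappa$ and $\kappa+\kappa^\circ$ generate identical observations, while their values of (7) differ by $2\beta$.

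Finally, draw the entries of $\kappa$ as independent fair bits, independently of everything else. Conditionally on $y_0$ and on labels in $\mathcal G$, adding $\kappa^\circ$ preserves the law of $\kappa$. At every time $T$, any estimate of $K^*_{12}$ therefore errs by at least $\beta$ with probability at least $\mathbb P(\mathcal G)/2$. For a consistent learner, dominated convergence would force this probability to zero. ∎

### Proof of Theorem 3

**Sufficiency.** Let $O$ be sweeping. Fix a system and a Borel map $g$, and suppose that

$$
B=\{g^t(x_0)=x_t\text{ for all }t\in O\}
$$

has positive probability. We claim that $g=f$ $\mu$-almost everywhere.

Extend the trajectory to $\mathbb Z$. Let the *successor* $s(t)$ be the least $t'>t$ with $g^{t'-t}(x_t)=x_{t'}$, if there is one. The iterated successors of $t$ are exactly the times $t'>t$ satisfying this equality. The edges $\{t,s(t)\}$ form a stationary random graph on $\mathbb Z$. On $B$, every nonzero time in $O$ is an iterated successor of $0$.

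*The graph is connected.* Give each component an independent fair bit, and let $\chi_t$ be the bit of the component of $t$. The process $\chi$ is stationary, and on $B$ it is constant on $O$. Lemma 1(a), applied to $\chi$ and $1-\chi$, shows that $\chi$ is constant on $\mathbb Z$ almost surely on $B$.

If there were two components, $\chi$ would be nonconstant with conditional probability at least $1/2$. So the graph is almost surely connected on $B$. Connectedness is shift invariant, and by ergodicity it has probability one.

*Every time has a predecessor.* On $B$, the indicator of having no predecessor vanishes on $O\setminus\{0\}$, which is sweeping by Lemma 1(c). By Lemma 1(a), it vanishes identically almost surely on $B$. By ergodicity, it vanishes identically with probability one.

*The predecessor is unique.* We use the mass-transport argument (Benjamini et al., 1999). Stationarity gives

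$$
\mathbb E\,\#\{t:s(t)=0\}=\sum_{h\ge1}\mathbb P(s(-h)=0)=\sum_{h\ge1}\mathbb P(s(0)=h)\le1 .
$$

The count on the left is at least one. Thus, almost surely, every time has exactly one predecessor and one successor.

It follows that $s$ is a bijection of $\mathbb Z$ with $s(t)>t$ and a single orbit. This forces $s(t)=t+1$. Hence $g(x_0)=f(x_0)$ almost surely, as claimed.

Now enumerate $\mathcal F$ and select the first map that reproduces all snapshots seen so far. The selected index is nondecreasing and bounded by the index of $f$, so it settles on a map that fits all the data. By the claim and countability, that map almost surely equals $f$ $\mu$-almost everywhere.

**Necessity.** Suppose $\delta(O,j)>0$, and take $\omega$ from Lemma 1(b). Let $\tau$ be the shift, and define two homeomorphisms of $\mathbb Z_2\times\{0,1\}^{\mathbb Z}$ by

$$
f(b,\omega)=(b+\omega_0+\omega_1,\tau\omega),\qquad g(b,\omega)=(b,\tau\omega).
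$$

They have ergodic trajectories $(\omega_t,\tau^t\omega)$ and $(0,\tau^t\omega)$, respectively. On the event $\{\omega_j=1\}$, these trajectories coincide at all times in $O$.

The two invariant measures agree on the set $\{b=0,\ \omega_0=0,\ \omega_1=1\}$. This set has positive mass because $\omega$ is ergodic and takes both values. Since $f\ne g$ there, no selection is correct for both systems, and Problem 3 is not solvable.

For the observable $(-1)^b$, we have $K^*<1$ in the first system and $K^*=1$ in the second. So Problem 2 is not solvable either.

**The bound (3).** If $g$ is injective, then $g^{t'-t}(x_t)=x_{t'}$, for $t\le t'$, defines an equivalence relation on times. Its classes are the components of the graph above. On the event in (3), the set $F$ lies in one component and $j$ in another. With conditional probability $1/4$, we then have $\chi=0$ on $F$ and $\chi_j=1$. Lemma 1(a) gives the upper bound.

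For the lower bound, use the maps $f,g$ above with $\omega$ chosen for $(F,j)$. Extend $g$ by the identity outside the embedded sequence space, which gives a Borel bijection of $\mathcal M$. The event in (3) occurs whenever $\omega_j=1$. ∎

### Proof of Theorem 4

Sets defined by Hamming distances were used to separate notions of recurrence by Griesmer (2019), following earlier work of Forrest; see also Bourgain (1987). The construction below belongs to this line of ideas.

**Construction.** We build measures $\sigma_k$ with $\hat\sigma_k(0)=1$. Let $\sigma_0$ be normalized Lebesgue measure and let $L_1=1$.

At stage $k\ge1$, convolve $\sigma_{k-1}$ with a de la Vallée Poussin kernel whose transform equals one on $[-L_k,L_k]$ and whose $L^1$ norm is sufficiently close to one. This gives a trigonometric polynomial density $\phi$, of degree at most some $H\ge L_k$, such that

$$
\hat\phi=\hat\sigma_{k-1}\ \text{ on }[-L_k,L_k],\qquad \|\phi\|_1<\|\sigma_{k-1}\|+2^{-k}.
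$$

For distinct primes $r_1,\dots,r_{4k}>2H$, let $\mathsf m_i$ be the uniform probability measure on the multiples of $2\pi/r_i$. Set

$$
\sigma_k=\frac1{4k}\sum_{i=1}^{4k}\phi\,\mathsf m_i,\qquad Q=\prod_ir_i .
$$

By convergence of Riemann sums, the primes can be taken so large that

$$
\|\sigma_k\|<\|\sigma_{k-1}\|+2^{-k},\qquad|\sigma_k(\{0\})|\le\frac1k,\qquad\sum_i\frac{2H+1}{r_i}\le\frac1k.\tag{10}
$$

The transform of $\phi\,\mathsf m_i$ at $t$ is the sum of $\hat\phi(t')$ over $t'\equiv t\pmod{r_i}$. Hence $\hat\sigma_k=\hat\sigma_{k-1}$ on $[-L_k,L_k]$.

Say that $t$ has *type* $m$ if exactly $m$ of the primes divide $t$, and $\operatorname{dist}(t,r_i\mathbb Z)>H$ for each of the others. This depends only on $t$ modulo $Q$, and it implies $\hat\sigma_k(t)=m/(4k)$. From the interval $[Q/2,(k+2)Q]$, put the integers of type $3k$ into $S_1$, and those of type at least $3k$ into $S_2$.

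To finish the stage, use (1) to choose $L_{k+1}>(k+2)Q$ such that the average of $\hat\sigma_k$ over $[0,L_{k+1})$ has modulus at most $2/k$.

The measures $\sigma_k$ are bounded and their Fourier coefficients stabilize. They therefore converge weakly to a measure $\sigma$ with $\hat\sigma=\hat\sigma_k$ on $[-L_{k+1},L_{k+1}]$. By (1) and the construction,

$$
\sigma(\{0\})=0,\qquad\hat\sigma=\tfrac34\ \text{ on }S_1,\qquad\hat\sigma\ge\tfrac34\ \text{ on }S_2.\tag{11}
$$

Two elements of $S_2$ from stage $k$ share a prime factor $r_i$, so they differ by more than $2L_k$. The distances between successive stages also tend to infinity. Thus the spacings of $S_2\supseteq S_1$ are at least three and diverge. For $a=1,2$, the schedule $O_a=\{0\}\cup S_a\cup(S_a+1)$ has pair set $S_a$, growing idle times, and at most two snapshots per window.

Below, $\lambda_\rho$ denotes the following law on $\mathbb Z_Q=\prod_i\mathbb Z_{r_i}$. Independently, each coordinate is set to zero with probability $\rho$ and is drawn uniformly otherwise. Its Fourier coefficient at $a\in\mathbb Z_Q$ is $\rho^{v(a)}$, where $v(a)=\#\{i:r_i\nmid a\}$.

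**Statement 1.** Subtracting a mass $3/4$ at zero from $\sigma$ shows, by (11), that $S_1$ is not averaging. By Theorems 1 and 2, it remains to prove that $S_1$ is sweeping.

Fix $j\in\mathbb Z$ and $E\subseteq\mathbb N$ of upper density at least $2\beta>0$, and consider a large stage $k$. The indices $b$ for which $E$ has at least $\beta Q$ points in $[bQ,(b+1)Q)$ have upper density at least $\beta$. Hence two of them differ by a number in $[2,3/\beta]$. Let $A\subseteq\mathbb Z_Q$ be the residues of $E$ in the earlier block. Let $A'$ be the residues of $E$ in the later block, shifted by $j$.

We use reverse hypercontractivity in the following form (Mossel et al., 2013, Theorem 1.14 and Corollary 1.9). On any finite product probability space, let $X'$ be obtained from a random point $X$ by independently keeping each coordinate with probability $\rho$ and resampling it otherwise. Then sets $A,A'$ of measure at least $\beta$ satisfy

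$$
\mathbb P(X\in A,\ X'\in A')\ge\beta^{2/(1-\sqrt\rho)}.
$$

For uniform $X\in\mathbb Z_Q$ and independent $U\sim\lambda_{3/4}$, this gives $\mathbb P(X\in A,\ X+U\in A')\ge\beta^{15}$.

Now let $U'$ be zero on a uniformly random set of exactly $3k$ coordinates and uniform on the others. Its Fourier coefficient at $a$ is $\binom{3k}{v}/\binom{4k}{v}$, where $v=v(a)$. This ratio lies in $[0,(3/4)^v]$ and tends to $(3/4)^v$ for each fixed $v$, so the convergence is uniform in $v$. By Parseval's identity, replacing $U$ by $U'$ changes the probability above by $o(1)$.

By (10), $U'$ has type $3k$ with probability at least $1-1/k$. So for large $k$ there are $e,e'\in E$, in the earlier and later block respectively, such that $t=j+e'-e$ has type $3k$. Also $Q+j<t<(3/\beta+1)Q+j$. For large $k$ this gives $t\in S_1$, as required.

**Statement 2.** We first show that $S_2$ is averaging. Let $\hat\nu=0$ on $S_2$. At stage $k$, define

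$$
P_k(\rho)=\sum_{Q<t<3Q}\Big(1-\frac{|t-2Q|}{Q}\Big)\lambda_\rho(t\bmod Q)\,\hat\nu(t).
$$

The triangular weights sum to one on each residue class. For fixed $\rho\in(3/4,1)$, the law of large numbers and (10) show that a sample from $\lambda_\rho$ has type at least $3k$ with probability tending to one. Since $|\hat\nu|\le\|\nu\|$, it follows that $P_k(\rho)\to0$.

Fourier inversion on $\mathbb Z_Q$ and the formula for the Fejér kernel give

$$
P_k(\rho)=\int e^{2\mathrm iQ\theta}\sum_{a\in\mathbb Z_Q}\rho^{v(a)}\,\big|D_Q(\theta-2\pi a/Q)\big|^2\,d\nu(\theta).
$$

Since $\sum_a|D_Q(\theta-2\pi a/Q)|^2=1$, the polynomials $P_k$ are bounded by $\|\nu\|$ on the complex unit disk. They tend to zero on $(3/4,1)$, so Vitali's theorem yields $P_k(0)\to0$. On the other hand, dominated convergence gives

$$
P_k(0)=\int e^{2\mathrm iQ\theta}|D_Q(\theta)|^2d\nu\ \longrightarrow\ \nu(\{0\}).
$$

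Hence $\nu(\{0\})=0$, and Problem 1 is solvable on $O_2$ by Theorem 1.

Suppose finally that (2) solves Problem 1 on $O_2$ with nonnegative weights. They are nonzero for large $T$, and (2) is invariant under scaling, so we may assume that they sum to one. Write $W_T(\theta)=\sum_tw^T_te^{\mathrm it\theta}$.

Fix $\theta\ne0$ and a uniform random phase $\alpha$. Given $\alpha$, take independent signs $u_t$ with means $\cos(t\theta+\alpha)$. Put $z_{t+1}=z_tu_t$, where $z_0$ is an independent fair sign. The process $z$ is stationary, with $G=1$ and $K^*=0$ on almost every ergodic component.

The estimate $\hat K_T=\sum_tw_t^Tu_t$ is bounded by one and must tend to zero in probability. Therefore

$$
W_T(\theta)=2\,\mathbb E[\hat K_Te^{-\mathrm i\alpha}]\longrightarrow0.
$$

As $|W_T|\le1$, dominated convergence gives $\int W_T\,d\sigma\to\sigma(\{0\})=0$. But (11) gives $\int W_T\,d\sigma=\sum_tw_t^T\hat\sigma(t)\ge3/4$, a contradiction. ∎
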